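\documentclass[pre,aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Electrical synapses synchronize identical, globally coupled quadratic integrate-and-fire neurons from almost every initial state, unless chemical synapses are slow}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Exact firing rate equations predict that gap junctions synchronize quadratic integrate-and-fire (QIF) neurons. These equations describe infinitely many neurons with Lorentzian-distributed voltages, and do not determine what a finite network does from a general initial state over unlimited times. We treat this problem for $N$ all-to-all coupled QIF neurons with infinite peak and reset. If the neurons are identical and the chemical synapses are instantaneous, we prove that gap junctions of any strength $g>0$ synchronize the network from almost every initial state. This holds for every $N$, every excitatory or inhibitory weight, and every bounded smooth common input. When the input is subthreshold, firing therefore stops from almost every initial state, however strong the excitation. If a chemical current decays with time constant $\tau_s$, in units of the membrane time constant, synchronization is still guaranteed for $g\tau_s>1$ and can fail for any $g\tau_s<1$. Two further results concern tonically firing neurons with constant input and instantaneous synapses. Identical neurons drawn independently from the asynchronous state synchronize at time $(1+o(1))g^{-1}\ln N$. With weakly heterogeneous currents of arbitrary distribution, and a generic initial voltage distribution, all but a small fraction of the neurons end up firing together forever, and the admissible heterogeneity does not depend on $N$. The mechanism is geometric: electrical synapses expand a hyperbolic phase volume at rate $g$, whereas instantaneous chemical synapses preserve it.
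\end{abstract}

\maketitle

\section{Introduction}

Many neurons communicate through both chemical synapses and gap junctions, and experiments associate the latter with synchronous firing~\cite{BZ04,CL04}. For pulse coupling, the basic mathematical question about synchrony was posed by Peskin~\cite{Pes75} and answered by Mirollo and Strogatz~\cite{MS90}: identical, all-to-all coupled, excitatory oscillators with a concave charging curve synchronize from almost every initial state. The corresponding question for electrical synapses is harder, because a gap junction acts at all times and also transmits the spike itself. The theory of such networks mostly concerns pairs of cells, weak coupling, or the local stability of special states~\cite{CK00,LR03,PMG03,KE04,Coo08,OBH09}. It shows that electrical coupling can also stabilize antiphase or asynchronous firing. Global results for conductance-based neurons require the gap junctions to be sufficiently strong~\cite{STN09,BFO}.

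For quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity, the infinite network obeys low-dimensional firing rate equations (FRE)~\cite{OA08,MPR15}. Building on work of Laing~\cite{Lai15}, Pietras, Devalle, Roxin, Daffertshofer and Montbri\'o~\cite{PDR19} included electrical synapses in these equations without approximation; see also~\cite{MP20}. Their bifurcation analysis separates the two types of synapse. Instantaneous chemical coupling supports persistent asynchronous states. Electrical coupling destabilizes these states and produces collective oscillations, in line with Ermentrout's proposal that gap junctions destroy persistent activity~\cite{Erm06}.

We ask whether this separation is a global property of the spiking network itself. Two earlier reductions come closest to an answer. At weak coupling, averaging gives a Kuramoto model~\cite{CPM22}, which for identical oscillators has the Lyapunov function of Watanabe and Strogatz~\cite{WS94}. At arbitrary coupling, identical QIF neurons still move under a common M\"obius transformation, which reduces the network to three variables~\cite{WS94,MMS09,Lai18,PCP23}. To our knowledge, the long-time behavior of this reduced system has not been determined for general network size, coupling strengths and initial state.

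We show that the reduced system expands a natural volume at a constant rate, and that this forces identical neurons to synchronize from almost every initial state. The rate does not depend on the chemical weights. It equals the electrical coupling strength, minus the decay rate of the slow chemical current if there is one, and the theorem requires only that it be positive. The use of an expanding volume in place of a Lyapunov function is an idea of Rantzer~\cite{Ran01}. Hyperbolic geometry and Liouville equations have been applied to M\"obius-reducible oscillators in~\cite{CEM17} and~\cite{TN26}, respectively.

Section~\ref{sec2} defines the finite network, whose mean voltage diverges at every spike. Section~\ref{sec3} gives FRE that are exact for any number of identical neurons, together with the volume law. Section~\ref{sec4} presents the synchronization theorem, its sharpness, and an extension to weakly heterogeneous networks that is uniform in network size and in time. Section~\ref{sec5} discusses the results and their limits. The remaining proofs are in \textit{Appendices A--D}.

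\section{Finite QIF networks with gap junctions and chemical synapses}
\label{sec2}

Time is measured in units of the membrane time constant, and $\av{\cdot}$ denotes the average over the neurons $j=1,\dots,N$. The network is
\begin{equation}
\dot V_j=V_j^2+\eta_j+I(t)+g(v-V_j)+Jr+Ks,\qquad \tau_s\dot s=-s+r .
\label{qif}
\end{equation}
A neuron fires when its voltage escapes to $+\infty$, and it returns from $-\infty$. The mean voltage is $v=\av{V_j}$. The firing rate is $r=d\av{n_j}/dt$, where $n_j(t)$ counts the spikes of neuron $j$ in $(0,t]$. The electrical coupling is $g>0$. The weights $J$ and $K$ of the instantaneous and the slow chemical synapses have arbitrary signs. Throughout, the common input $I$ is bounded and continuously differentiable, and $s(0)\ge0$. When $K=0$ we omit the variable $s$. The network of~\cite{PDR19} is the case $K=0$, $I=0$.

\subsection{Passage through a spike}

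Near a spike at time $t_*$, the firing neuron has $V_k\sim1/(t_*-t)$. Hence $v$ is not integrable, and Eq.~\eqref{qif} needs an interpretation. We use the principal value, as is done for the mean voltage in~\cite{PDR19}. It is convenient to work with a primitive $X$ of the singular input, as in the theory of Sturm--Liouville operators with distributional potentials~\cite{SS99}.

A \emph{solution} consists of a locally square-integrable function $X$, a locally bounded function $s$ obeying its equation in \eqref{qif}, and absolutely continuous functions $q_j,p_j$ such that
\begin{gather}
\dot q_j=-Xq_j-p_j,\qquad \dot p_j=(X^2+c_j)q_j+Xp_j,\qquad c_j=\eta_j+g^2/4+I+Ks,
\label{lin}\\
X=\av{f_j},\qquad f_j=-g\ln|q_j|+Jn_j .
\label{self}
\end{gather}
The initial values are $q_j(0)=1$ and $p_j(0)=V_j(0)-g/2$. The spikes of neuron $j$ are the zeros of $q_j$, and its voltage is
\begin{equation}
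V_j=g/2+X+p_j/q_j=g/2-\dot q_j/q_j .
\label{volt}
\end{equation}

Between spikes, $\dot X=g(v-g/2)$ and $\dot V_j=\dot X+(V_j-g/2)^2+c_j$, which is Eq.~\eqref{qif}. The function $e^{\int X}q_j$ has the continuous derivative $-e^{\int X}p_j$, so its zeros are simple. If a single neuron fires at $t_*$, every other voltage therefore shows a spikelet $-(g/N)\ln|t-t_*|$, and
\[
V_j(t_*+\epsilon)-V_j(t_*-\epsilon)\to J/N\qquad(\epsilon\to0).
\]
This is the principal-value rule. Spikelets are not counted as spikes. An asymmetric cutoff only changes the value of $J$, as found in~\cite{MP20}, so it is covered by the results below.

The proofs also use infinite populations. For these, $\av{\cdot}$ is the average over a probability law of the pairs $(\eta_j,V_j(0))$, and we assume that $\av{|\eta_j|^{1/2}}$ and
\begin{equation}
\Gamma=\av{\ln(1+|V_j(0)|)}
\label{Gamma}
\end{equation}
are finite.

\section{Firing rate equations for a finite network}
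\label{sec3}

Let $\eta_j=\eta$ for all $j$. In voltage variables, the Watanabe--Strogatz transformation~\cite{WS94,PCP23} reads
\begin{equation}
V_j=y-x\cot(\phi-\xi_j),\qquad x>0,
\label{WS}
\end{equation}
with constant angles $\xi_j$ modulo $\pi$. Any initial state has this form, for any choice of the initial values $(x_0,y_0,\phi_0)$. Write $w=y+ix$. If $\phi-\xi_j$ is uniformly distributed, then $V_j$ has the Lorentzian density
\[
L_w(V)=\frac1\pi\,\frac{x}{(V-y)^2+x^2}.
\]
The angles enter the dynamics through two $\pi$-periodic, square-integrable functions,
\begin{equation}
m(\phi)=\av{\tfrac12-\left\{\tfrac{\phi-\xi_j}{\pi}\right\}},\qquad
h(\phi)=Jm(\phi)-g\av{\ln|2\sin(\phi-\xi_j)|},
\label{hm}
\end{equation}
where $\{\cdot\}$ is the fractional part. Set $u=y-h(\phi)$ and $\sigma=s-m(\phi)/\tau_s$.

\begin{proposition}
\label{prop:fre}
A population of identical neurons has a unique solution on every interval $[0,T]$. It is given by Eq.~\eqref{WS} and
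\begin{subequations}
\label{fre}
\begin{align}
\dot x&=2xy-gx,\\
\dot u&=y^2-x^2+\eta+I(t)+Jx/\pi+Ks,\\
\tau_s\dot\sigma&=-s+x/\pi,\\
\dot\phi&=x,
\end{align}
\end{subequations}
with $y=u+h(\phi)$ and $s=\sigma+m(\phi)/\tau_s$. Neuron $j$ fires when $\phi=\xi_j$ modulo $\pi$.
\end{proposition}

For uniformly distributed angles, $h=m=0$. Then $x=\pi r$ and $y=v$, and for $K=I=0$ we recover the FRE of~\cite{PDR19} without heterogeneity. A finite network obeys the same equations, with $y$ and $s$ displaced by functions of $\phi$. The displacement $h$ is unbounded, but it has no effect on the measure
\begin{equation}
d\nu=\frac{dx\,du}{x^2}\,d\sigma\,\frac{d\phi}{\pi}=\frac{dx\,dy}{x^2}\,ds\,\frac{d\phi}{\pi},\qquad \phi\in\R/\pi\mathbb Z .
\label{nu}
\end{equation}
Apart from the factor $ds$, which is absent when $K=0$, this is the Haar measure of the M\"obius group. The divergence of Eqs.~\eqref{fre} with respect to $\nu$ is
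\begin{equation}
x^2\partial_x\frac{\dot x}{x^2}+\partial_u\dot u+\partial_\sigma\dot\sigma+\partial_\phi\dot\phi
=-(2y-g)+2y+\partial_\sigma\dot\sigma=\kappa,\qquad
\kappa=\begin{cases}g,&K=0,\\ g-1/\tau_s,&K\neq0.\end{cases}
\label{kappa}
\end{equation}

\begin{proposition}
\label{prop:vol}
Let $\Phi_t$ map the initial value of $(x,u,\sigma,\phi)$, with $s(0)\ge0$, to its value at time $t$. Then $\nu(\Phi_t^{-1}A)\le e^{-\kappa t}\nu(A)$ for every Borel set $A$.
\end{proposition}

Both propositions are proved in \textit{Appendix B}. It was pointed out in~\cite{PDR19} that gap junctions enter the FRE only through the term $-gr$, while chemical synapses only shift the center of the voltage distribution. Equation~\eqref{kappa} is the global consequence of that observation: the shift preserves $\nu$, and the term $-gr$ expands it.

\section{Global analysis of the network}
\label{sec4}

\subsection{Synchronization from almost every initial state}

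Since $+\infty$ and $-\infty$ are identified, we compare voltages in the chordal distance
\[
d(V,V')=\frac{|V-V'|}{\sqrt{(1+V^2)(1+V'^2)}}\le1,\qquad d_{jk}(t)=d(V_j(t),V_k(t)).
\]

\begin{theorem}
\label{thm:sync}
Consider $N\ge2$ identical neurons with arbitrary $\eta,J,K$ and input $I$, and suppose that $\kappa>0$.

(a) For Lebesgue-almost every initial state and every $\alpha\in(0,\kappa)$,
\begin{equation}
\int_0^\infty e^{\alpha t}\max_{j,k}d_{jk}(t)\,dt<\infty .
\label{ae}
\end{equation}
Moreover, whenever a neuron fires at a sufficiently late time $t$, every other neuron fires within $e^{-\alpha t}$ of $t$.

(b) Let the $V_j(0)$ be independent with a common Lorentzian density. If $K\ne0$, let $s(0)$ be independent of them and uniform on an interval. Then
\begin{equation}
\mathbb E\,d_{jk}(t)\le CN(1+t)^2e^{-\kappa t},
\label{quant}
\end{equation}
with $C$ independent of $N$ and $t$.

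(c) If $K=0$ and $\eta+I(t)<0$ for all $t$, then from almost every initial state the network emits only finitely many spikes.
\end{theorem}

Voltages are compared in a time-integrated sense in \eqref{ae} because each spikelet briefly carries all of them to $+\infty$, including those that have just been reset.

The theorem rests on the following estimate. The unsynchronized states that can be reached by time $t$ have a volume that grows only linearly in $t$, which cannot keep up with an exponential expansion.

\begin{lemma}
\label{lem:pair}
Let the neurons be identical and let $\kappa>0$. Let $\mathcal K$ be the set of initial values with $w_0$ in a fixed compact subset of the upper half-plane, $s(0)\in[0,M]$, and $\phi_0$ arbitrary. For every finite or infinite population of angles and any two of its neurons,
\[
\int_{\mathcal K}d_{jk}(t)\,d\nu\le C(1+t)^2e^{-\kappa t},
\]
where $C$ does not depend on the angles or on their number.
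\end{lemma}

\begin{proof}
Put $Z=(w-i)/(w+i)$ and $\zeta=(V-i)/(V+i)$, so that $d(V,V')=|\zeta-\zeta'|/2$. If $V$ has density $L_w$, then $\zeta$ has density $(1-|Z|^2)/(2\pi|\zeta-Z|^2)$ on the unit circle. Let $\hat Z$ be a point of the circle nearest to $Z$. Since $|\zeta-\hat Z|\le2|\zeta-Z|$, the probability that $|\zeta-\hat Z|>\epsilon$ is at most $C(1-|Z|^2)/\epsilon$. So any two variables $V,V'$ with density $L_w$, independent or not, satisfy
\begin{equation}
\mathbb P\big(d(V,V')>\epsilon\big)\le\frac C\epsilon\,\frac{x}{y^2+(1+x)^2}.
\label{tail}
\end{equation}
This applies to the voltages \eqref{WS} of neurons $j$ and $k$ when $\phi$ is uniform.

Lemma~\ref{lem:bounds} in \textit{Appendix A} gives $0\le s(t)\le C$, and Eq.~\eqref{xlow} in \textit{Appendix B} gives
\[
x(t)\ge x_0\,e^{-C(1+t)}(1+|w_0|+\Gamma)^{-2}.
\]
Each $V_j(0)$ is Lorentzian when $\phi_0$ is uniform, so $\int_{\mathcal K}\Gamma\,d\nu\le C$. The initial values with $\Gamma>e^{\kappa t}$ thus have measure at most $Ce^{-\kappa t}$. For all the others, $x(t)\ge x_{\min}=e^{-C'(1+t)}$.

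Let $A$ be the set of states with $x\ge x_{\min}$, $0\le s\le C$ and $d(V_j,V_k)>\epsilon$. By Eq.~\eqref{tail},
\[
\nu(A)\le\frac C\epsilon\int_{x_{\min}}^\infty\!\int_{\R}\frac{dy\,dx}{x[y^2+(1+x)^2]}
=\frac{C\pi}{\epsilon}\ln\Big(1+\frac1{x_{\min}}\Big)\le\frac{C''(1+t)}\epsilon .
\]
For $\epsilon\le1$, Proposition~\ref{prop:vol} now shows that the initial values in $\mathcal K$ with $d_{jk}(t)>\epsilon$ have measure at most $C\min\{1,(1+t)e^{-\kappa t}/\epsilon\}$. Integration over $\epsilon\in(0,1)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sync}]
We start with (b). Let $L_{w_*}$ be the initial density, and now put $Z=(w-w_*)/(w-\bar w_*)$ and $\zeta=(V-w_*)/(V-\bar w_*)$. Apply Lemma~\ref{lem:pair} with the compact set $|Z|\le1/2$, and average over independent uniform angles $\xi_j$. By uniqueness, $d_{jk}(t)$ depends only on the initial voltages and on $s(0)$. The averaged left-hand side is therefore the integral of $d_{jk}(t)$ over these initial data, with weight
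\[
F(V_1,\dots,V_N)=\int_{|Z|\le1/2}\prod_{j=1}^N L_w(V_j)\,\frac{dx\,dy}{x^2}.
\]
We have $L_w/L_{w_*}=(1-|Z|^2)/|\zeta-Z|^2$, and $\ln|\zeta-Z|$ has mean zero on each circle $|Z|=\text{const}<1$. Jensen's inequality on these circles gives
\[
\frac{F}{\prod_jL_{w_*}(V_j)}\ge\int_{|Z|\le1/2}(1-|Z|^2)^N\frac{4\,d^2Z}{(1-|Z|^2)^2}
=4\pi\,\frac{1-(3/4)^{N-1}}{N-1}\ge\frac\pi N .
\]
This proves \eqref{quant}.

By \eqref{quant}, the integral in \eqref{ae} has finite expectation. The Lorentzian density is positive everywhere and the interval for $s(0)$ is arbitrary, so \eqref{ae} holds almost everywhere. The statement on spike times and part (c) are deterministic consequences of \eqref{ae}. They are derived in \textit{Appendix C}.
\end{proof}

\subsection{Sharpness of the threshold and of the synchronization time}

For $K\ne0$, the condition $\kappa>0$ says that the chemical current decays more slowly than the gap junctions equalize voltages, $\tau_s>1/g$. An instantaneous synapse adds no variable and so contracts no volume. A synapse with $0<\tau_s<1/g$ contracts volume faster than the gap junctions expand it. Thus the exception in the title arises only in this range of non-instantaneous synapses, and the next theorem shows that it does occur there.

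\begin{theorem}
\label{thm:sharp}
Consider identical neurons with $I=0$, and fix $g>0$ and $J$.

(a) If $g\tau_s<1$, there are $\eta<0$, $K>0$, $x_*>0$ and an interval $\Sigma$ around $x_*/\pi$ with the following property. Let the $V_j(0)$ be independent with density $L_{g/2+ix_*}$. With probability tending to one as $N\to\infty$, for all $s(0)\in\Sigma$, every neuron fires forever and the spike times of any two neurons stay a positive distance apart. In particular, the conclusion of Theorem~\ref{thm:sync}(a) fails for all large $N$.

(b) Let $K=0$ and $\eta>0$, and let $x_*$ be the positive root of $x^2-Jx/\pi=\eta+g^2/4$. Let the $V_j(0)$ be independent with the asynchronous density $L_{g/2+ix_*}$, and put $d_*=\mathbb E\,d_{12}(0)>0$. If $t_N\ge0$ and $e^{gt_N}/N\to0$, then
\[
\int_{t_N}^{t_N+1}\frac1{N^2}\sum_{j,k}d_{jk}(t)\,dt\to d_*\quad\text{in probability.}
\]
\end{theorem}

The proof is in \textit{Appendix C}. In the setting of (b), Eq.~\eqref{quant} shows that the same integral tends to zero for $t_N=(1+\epsilon)g^{-1}\ln N$. The network therefore passes from asynchrony to synchrony at time $(1+o(1))g^{-1}\ln N$, whatever the value of $J$.

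\subsection{Networks with heterogeneous currents}

Heterogeneity destroys the reduction \eqref{WS}. A mean-field limit on bounded time intervals cannot replace it, because neurons that fail to lock keep perturbing the others forever. We control their effect at all times and for all of their possible phases. Heterogeneity is measured by $\av{|\eta_j-\eta|^{1/2}}$, which stays finite for Lorentzian currents. For probability laws on $\R$ with a finite logarithmic moment, let $\mathrm{dist}(\rho,\rho')$ be the infimum of $\mathbb E\ln(1+|a-a'|)$ over all couplings $a\sim\rho$, $a'\sim\rho'$.

\begin{theorem}
\label{thm:het}
Let $K=0$, $I=0$, $g>0$, $J\in\R$, $\eta>0$ and $T_0=\pi/\sqrt\eta$. Let $\rho$ be a probability law with $\int\ln(1+|a|)\,d\rho<\infty$. For almost every $(x_0,y_0)\in(0,\infty)\times\R$ and every $\epsilon\in(0,T_0/3)$, there are $\delta>0$ and $T<\infty$ with the following property.

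Take any $N$, any currents with $\av{|\eta_j-\eta|^{1/2}}\le\delta$, and initial voltages $V_j(0)=y_0+x_0a_j$, where the empirical law of the $a_j$ is within distance $\delta$ of $\rho$. Then for every solution there are a set $S$ of at least $(1-\epsilon)N$ neurons and times $t_1<t_2<\cdots$ such that
\[
t_1\le T,\qquad |t_{n+1}-t_n-T_0|\le\epsilon\quad\text{for all }n\ge1 .
\]
From $t_1$ on, each neuron of $S$ fires exactly once in every interval $[t_n,t_n+\epsilon]$, and at no other time.

If $\rho$ is the standard Lorentzian, this holds for every $(x_0,y_0)\ne(x_*,g/2)$, with $x_*$ as in Theorem~\ref{thm:sharp}(b).
\end{theorem}

Solutions of these networks exist for all time (\textit{Appendix A}), and their uniqueness is not needed. The theorem is proved in \textit{Appendix D}.

As an example, draw the currents independently from a Lorentzian of center $\eta>0$ and half-width $\Delta$, the distribution used in~\cite{PDR19}. Draw the initial voltages independently from any fixed Lorentzian other than $L_{g/2+ix_*}$. By the law of large numbers, $\av{|\eta_j-\eta|^{1/2}}\to\sqrt{2\Delta}$ and the empirical law of the voltages converges. For sufficiently small $\Delta$, with probability tending to one as $N\to\infty$, the finite network thus oscillates forever at a frequency close to $\sqrt\eta/\pi$. This is the frequency predicted by the FRE for weak heterogeneity.

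\section{Conclusion and discussion}
\label{sec5}

For identical, globally coupled QIF neurons, the different roles of chemical and electrical synapses found in~\cite{PDR19} hold in the finite network and from almost every initial state. Instantaneous chemical synapses preserve the volume \eqref{nu}, and gap junctions expand it. No instantaneous excitation or inhibition can therefore prevent synchronization, and a persistent asynchronous state with a basin of positive measure requires synaptic kinetics with $g\tau_s\le1$. With instantaneous synapses and subthreshold input, synchronization ends the activity altogether. This proves, for this model, the extinction mechanism proposed in~\cite{Erm06}.

The threshold $g\tau_s=1$ concerns synchronization for \emph{all} weights. It does not say that a fixed network fails to synchronize as $\tau_s\to0$: the weight and the firing rate used in Theorem~\ref{thm:sharp}(a) grow without bound in that limit. Nor do our results conflict with the stable antiphase and asynchronous states of~\cite{CK00,LR03,PMG03}. Those occur for other neuron models or for finite peak and reset, where the M\"obius structure is absent.

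Several questions remain open. We have not treated the borderline case $g\tau_s=1$. In Theorem~\ref{thm:het}, the tolerance $\delta$ comes from a compactness argument and depends on the initial distribution, so the theorem does not reach the Hopf boundary of~\cite{PDR19}. For Lorentzian currents, the divergence of the FRE of~\cite{PDR19} with respect to $dr\,dv/r^2$ is $g-2\Delta/(\pi r)$, which vanishes at the fixed point on that boundary. A finite-$N$ counterpart of this identity would be a natural route to a sharp result for heterogeneous networks.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\section*{Appendix A: Bounds that are uniform in network size and time}

For an interval $B$ of length $\ell$, write $\|F\|_B^2=\ell^{-1}\int_BF^2$, and let $F^\circ$ be $F$ minus its mean on $B$. For any constant $\gamma$, the shift
\begin{equation}
(X,p_j)\mapsto(X-\gamma,\;p_j+\gamma q_j)
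\label{gauge}
\end{equation}
preserves Eqs.~\eqref{lin} and leaves $q_j$, $f_j$ and $V_j$ unchanged. \emph{Centering on $B$} means using this shift to replace $X$ by $X^\circ$.

\begin{lemma}
\label{lem:one}
Let $(q,p)$ be a nonzero real solution of Eqs.~\eqref{lin} on $B=[a,a+\ell]$, for given $X\in L^2(B)$ and bounded $c$. Let $n(t)$ count the zeros of $q$ in $(a,t]$, let $f=-g\ln|q|+Jn$, and let $\Lambda\ge1+\ell\|X\|_B+\ell\sup|c|^{1/2}$.

(i) For an absolute constant $C_0$, we have $n(a+\ell)\le C_0\Lambda$ and $\|(\ln|q|)^\circ\|_B\le C_0\Lambda$. If $q(a)=1$, then also $\|\ln|q|\|_B\le C_0\Lambda+\ln(1+\ell|p(a)|)$.

(ii) Let $c$ be constant. Then $(q,p)\in C(B)^2$ and $f^\circ\in L^2(B)$ depend continuously on $X\in L^2(B)$, on $c$, and on the initial vector. So does $f$, if $q(a)=1$. If $X$ and $c$ vary in bounded sets and the initial vector is arbitrary, $f^\circ$ stays in a compact subset of $L^2(B)$.
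\end{lemma}

\begin{proof}
Let $\beta=\Lambda/\ell$, and introduce Pr\"ufer variables by $q=R\sin\theta$, $p=-\beta R\cos\theta$. Then
\[
\dot\theta=\frac{(\beta\cos\theta-X\sin\theta)^2+c\sin^2\theta}{\beta},\qquad
\frac{\dot R}{R}=X\cos2\theta+\Big(\beta-\frac{X^2+c}{\beta}\Big)\sin\theta\cos\theta .
\]
Each of $\beta$, $|X|$ and $(X^2+|c|)/\beta$ has integral at most $\Lambda$ over $B$. So $\theta$ and $\ln R$ have total variation at most $C\Lambda$. Since $e^{\int X}q$ has derivative $-e^{\int X}p$, the angle $\theta$ crosses multiples of $\pi$ only upwards. Thus $n=\lfloor\theta/\pi\rfloor-\lfloor\theta(a)/\pi\rfloor\le C\Lambda$.

For $\epsilon\le1/2$, let $A=\{t\in B:|\sin\theta|<\epsilon\}$. On $A$ we have $\dot\theta\ge3\beta/8-\epsilon^2(X^2+|c|)/\beta$. On the other hand,
\[
\int_A\dot\theta\,dt=\int_{\theta(a)}^{\theta(a+\ell)}\mathbf 1_{\{|\sin\vartheta|<\epsilon\}}\,d\vartheta\le C\epsilon\Lambda .
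\]
Hence $|A|\le C\epsilon\ell$, and the mean of $(\ln|\sin\theta|)^4$ over $B$ is bounded by an absolute constant. Part (i) follows from $\ln|q|=\ln R+\ln|\sin\theta|$, because $1\le R(a)\le1+\ell|p(a)|$ when $q(a)=1$.

For (ii), one value of $\Lambda$ serves for a bounded family. Since $f^\circ$ is unchanged when $(q,p)$ is rescaled, take $R(a)=1$ and $\theta(a)\in[0,2\pi)$. By Helly's selection theorem, any sequence has a subsequence along which $\theta$ and $\ln R$ converge pointwise and boundedly. By Fatou's lemma the limit has $\sin\theta\ne0$ almost everywhere. So $\ln|\sin\theta|$ and $\lfloor\theta/\pi\rfloor$ converge almost everywhere, and by the fourth-moment bound they converge in $L^2$. This proves compactness.

If the data converge, the coefficients of Eqs.~\eqref{lin} converge in $L^1$. Gronwall's inequality then gives uniform convergence of $(q,p)$, which identifies the limit of $f^\circ$. If $q(a)=1$, we can take $\theta(a)\in(0,\pi)$ without rescaling. Then $n=\lfloor\theta/\pi\rfloor$, and $f$ itself converges.
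\end{proof}

\begin{lemma}
\label{lem:bounds}
Let $M$ bound $\sup|I|$, $\av{|\eta_j|^{1/2}}$ and $s(0)$, and let $\ell_1>0$. There is a constant $C=C(g,J,K,\tau_s,M,\ell_1)$ such that every solution satisfies
\[
0\le s\le C,\qquad \|X^\circ\|_B\le C,\qquad \|X\|_{[0,\ell]}\le C(1+\Gamma)
\]
for all intervals $B$ and $[0,\ell]$ of length at most $\ell_1$ in its domain.
\end{lemma}

\begin{proof}
Work on a compact interval $[0,T]$ of the domain, and let $s_{\max}$ be the supremum of $s$ there. Choose $\ell_0\le1$ with $C_0(g+|J|)\ell_0\le1/2$. Let $B$ have length $\ell\le\ell_0$, and center on $B$. From $X^\circ=\av{f_j^\circ}$ and Lemma~\ref{lem:one},
\[
\|X^\circ\|_B\le C_0(g+|J|)\Big(1+\ell\|X^\circ\|_B+\ell\av{\sup|c_j|^{1/2}}\Big).
\]
The term in $\|X^\circ\|_B$ can be absorbed on the left, so $\|X^\circ\|_B\le C(1+\sqrt{s_{\max}})$. By Lemma~\ref{lem:one}, the increase of $\av{n_j}$ over $B$ obeys the same bound. Insert this into
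\[
s(t)=e^{-t/\tau_s}s(0)+\tau_s^{-1}\int_{(0,t]}e^{-(t-t')/\tau_s}\,d\av{n_j}(t')
\]
and sum a geometric series. This gives $s_{\max}\le C(1+\sqrt{s_{\max}})$, so $s_{\max}\le C$ independently of $T$.

The same absorption on $[0,\ell]$, without centering and with the last bound of Lemma~\ref{lem:one}(i), gives $\|X\|_{[0,\ell]}\le C(1+\Gamma)$. Finally, a longer interval is covered by intervals of length $\ell_0$ in which consecutive ones overlap by at least half. The means of $X$ on consecutive ones differ by at most $C$, which extends both bounds to length $\ell_1$.
\end{proof}

\emph{Existence for arbitrary currents when $K=I=0$ and $N$ is finite.} By Lemma~\ref{lem:one}, the map $\mathcal T:X\mapsto\av{f_j}$ is continuous on $L^2(0,T)$ and sends bounded sets to relatively compact sets. The proof of Lemma~\ref{lem:bounds} bounds all solutions of $X=\lambda\mathcal TX$ uniformly in $\lambda\in[0,1]$. Under these conditions, Schaefer's fixed point theorem gives a fixed point of $\mathcal T$. The fixed points form a compact set, and they restrict to fixed points on shorter intervals. A diagonal argument gives a solution on $[0,\infty)$.

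\setcounter{equation}{0}
\renewcommand{\theequation}{B\arabic{equation}}
\section*{Appendix B: Derivation of the finite-size FRE and of the volume law}

\begin{proof}[Proof of Proposition~\ref{prop:fre}]
All neurons share the same $c_j=c$. Given a solution, let $(Q,P)$ be the complex solution of Eqs.~\eqref{lin} with initial value $(1,w_0-g/2)$. The system is real and trace-free, so $\mathrm{Im}(P\bar Q)=x_0$ at all times. Hence $W=P/Q$ is finite, and it satisfies $\dot W=(W+X)^2+c$. Define
\[
y+ix=g/2+X+W,\qquad \phi=\phi_0+\int_0^tx\,dt'.
\]
Then $x=x_0/|Q|^2$. From $\dot Q/Q=-(W+X)$ we get $Q=\sqrt{x_0/x}\,e^{-i(\phi-\phi_0)}$. By linearity,
\[
(q_j,p_j)=\frac{\mathrm{Im}\big[e^{i(\phi_0-\xi_j)}(\bar Q,\bar P)\big]}{\sin(\phi_0-\xi_j)},\qquad
q_j=\sqrt{\frac{x_0}{x}}\,\frac{\sin(\phi-\xi_j)}{\sin(\phi_0-\xi_j)} .
\]
This gives Eq.~\eqref{WS} and the spike times. It also gives
\begin{equation}
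\av{n_j}=\frac{\phi-\phi_0}\pi+m(\phi)-m(\phi_0),\qquad
X=\frac g2\ln\frac x{x_0}+\frac J\pi(\phi-\phi_0)+h(\phi)-h(\phi_0),
\label{Xformula}
\end{equation}
where $h(\phi_0)$ is finite because $\Gamma$ is. The first identity yields the equation for $\sigma$. By the second,
\begin{equation}
u=\frac g2+\mathrm{Re}\,W+\frac g2\ln\frac x{x_0}+\frac J\pi(\phi-\phi_0)-h(\phi_0)
\label{uformula}
\end{equation}
is absolutely continuous. The equation for $W$ splits into $\dot x=2x(y-g/2)$ and $\mathrm{Re}\,\dot W=(y-g/2)^2-x^2+c$, and Eqs.~\eqref{fre} follow.

Conversely, take a solution of Eqs.~\eqref{fre}. Define $X$ by \eqref{Xformula}, and $W$ by \eqref{uformula} and $\mathrm{Im}\,W=x$. Then $X$ is locally square integrable, since $h$ is and $\dot\phi>0$. Moreover $\dot W=(W+X)^2+c$ and $W(0)=w_0-g/2$. So $W=P/Q$, and the computation above verifies Eq.~\eqref{self} and the equation for $s$.

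Now take $\phi$ as the independent variable and $(x,u,\sigma,t)$ as the unknowns. The right-hand sides are linear combinations of $1$, $h$, $h^2$ and $m$, which are integrable over a period. Their coefficients are continuously differentiable in the unknowns for $x>0$. Carath\'eodory's theorem gives local existence and uniqueness. By Gronwall's inequality, the solution on a compact $\phi$-interval is locally Lipschitz in its initial value and in $(h,m)\in L^2\times L^2$.

Suppose that the maximal time of existence $t_*$ is finite. By Lemma~\ref{lem:bounds}, $s$ is bounded and $X\in L^2(0,t_*)$. So $(Q,P)$ has a limit at $t_*$, with $\mathrm{Im}(P\bar Q)=x_0$. Then $(x,u,\sigma,\phi)$ has a limit with $x>0$, and the solution continues beyond $t_*$, a contradiction.
\end{proof}

The same representation bounds $x$ from below. Let $\gamma_n$ be the mean of $X$ on $[n,n+2]$. Lemma~\ref{lem:bounds} gives $|\gamma_0|\le C(1+\Gamma)$ and $|\gamma_{n+1}-\gamma_n|\le C$. After the shift \eqref{gauge} by $\gamma_n$, the coefficients of Eqs.~\eqref{lin} have bounded integrals over $[n,n+1]$. The norm of $(Q,P+\gamma_nQ)$ therefore grows by at most a bounded factor on that interval, and again when $\gamma_n$ is replaced by $\gamma_{n+1}$. Since $x=x_0/|Q|^2$,
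\begin{equation}
x(t)\ge x_0\,e^{-C(1+t)}(1+|w_0|+\Gamma)^{-2}.
\label{xlow}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:vol}]
The map $\Phi_t$ is defined whenever $h(\phi_0)$ is finite, which excludes only a null set. Approximate $h$ and $m$ in $L^2$ by smooth periodic functions, and let $\Phi^{(n)}_t$ be the corresponding maps on their open domains. By the continuous dependence just noted, each initial value lies in these domains for large $n$, and $\Phi_t^{(n)}\to\Phi_t$ pointwise. Equation~\eqref{kappa} holds for any $h$ and $m$. So, by Liouville's formula, $\Phi^{(n)}_t$ is a diffeomorphism onto its image that multiplies $\nu$ by $e^{\kappa t}$. For continuous $F\ge0$, Fatou's lemma gives
\[
\int F\circ\Phi_t\,d\nu\le\liminf_n\int F\circ\Phi_t^{(n)}\,d\nu\le e^{-\kappa t}\int F\,d\nu .
\]
The claim follows for open sets by monotone convergence, and for Borel sets by the outer regularity of $\nu$.
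\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{C\arabic{equation}}
\section*{Appendix C: Spike times, extinction, and asynchronous states}

\subsection*{End of the proof of Theorem~\ref{thm:sync}}

Assume \eqref{ae}, and let neuron $j$ fire at a late time $t$. Center on $B=[t-1,t+1]$, so that $\|X\|_B\le C$, and put $U_k=p_k/q_k$. Then
\[
d(U_j,U_k)=\frac{|q_jp_k-q_kp_j|}{|(q_j,p_j)|\,|(q_k,p_k)|}.
\]
The numerator is constant, and the denominator varies by a bounded factor on $B$. On at least half of $B$ we have $|X|\le2C$, and there $d(U_j,U_k)\le C'd_{jk}$ by Eq.~\eqref{volt}. Hence $\sup_Bd(U_j,U_k)\le C\int_Bd_{jk}=o(e^{-\alpha t})$. Since $U_j(t)=\infty$, the variables $z_k=-q_k/p_k$ satisfy $z_k(t)=o(e^{-\alpha t})$ for all $k$.

These variables obey $\dot z_k=1-2Xz_k+(X^2+c)z_k^2$. Let $b$ be small. As long as $|z_k|\le4b$ and $|t'-t|\le2b$, the last two terms change $z_k(t')$ by at most $Cb^{3/2}$. By continuity, there is a $b_0>0$ such that $b\le b_0$ and $|z_k(t)|\le b/4$ imply
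\begin{equation}
|z_k(t')-(t'-t)|\le b/2\qquad\text{for }|t'-t|\le2b .
\label{zest}
\end{equation}
With $b=e^{-\alpha t}$, this shows that $z_k$, and hence $q_k$, vanishes within $e^{-\alpha t}$ of $t$. Part (a) is proved.

For (c), fix a small $b$ and suppose that spikes occur arbitrarily late. After a late spike at $t$, Eq.~\eqref{zest} gives $0<z_k\le3b$ on $[t+b,t+2b]$ for all $k$. At some time in this interval, $X\le Cb^{-1/2}$. At that time,
\[
V_k\le g/2+Cb^{-1/2}-1/(3b)<0\qquad\text{for all }k,
\]
provided that $b$ was chosen small enough. The voltages then stay negative, because the first one to reach zero would have $\dot V_k=\eta+I+gv<0$. So no further spike occurs, a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Take $w_0=g/2+ix_*$, $\phi_0=0$, and independent uniform angles. For each $\phi$, the functions \eqref{hm} are averages of $N$ independent variables with mean zero and finite variance. Therefore
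\[
\epsilon_N=\|h\|_{[0,\pi]}+\|m\|_{[0,\pi]}+|h(0)|+|m(0)|
\]
satisfies $\mathbb E\,\epsilon_N^2\le C/N$. Let $G_N$ be the map of $(x,u,\sigma)$ over one period of $\phi$, and let $G$ be this map for $h=m=0$. Near an equilibrium of the unperturbed equations, Gronwall's inequality gives $G_N=G+O(\epsilon_N)$ for small $\epsilon_N$, and the same estimate holds within the period.

(a) The point $(x_*,g/2,x_*/\pi)$ is an unperturbed equilibrium if $\eta=x_*^2-g^2/4-(J+K)x_*/\pi$. With $\Omega=2x_*(2x_*-J/\pi)$, its characteristic polynomial is
\[
\lambda^3+(1/\tau_s-g)\lambda^2+(\Omega-g/\tau_s)\lambda+(\Omega-2x_*K/\pi)/\tau_s .
\]
Choose $x_*$ so large that $\Omega>g/\tau_s$, and choose $K$ slightly below $2\pi x_*-J>0$. The coefficients of $\lambda^2$ and $\lambda$ are positive, and the constant term is positive and as small as we wish. By the Routh--Hurwitz criterion the equilibrium is linearly stable. Also, $\eta$ is close to $-x_*^2-g^2/4<0$.

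Thus $G$ maps a small closed ellipsoid around the equilibrium into its interior, and so does $G_N$ when $\epsilon_N$ is small. The initial point lies in the ellipsoid if $\Sigma$ and $\epsilon_N$ are small. Consequently $x_*/2\le\dot\phi\le2x_*$ forever. Every neuron keeps firing, and the spikes of neurons $j$ and $k$ are separated by at least $\min_{n\in\mathbb Z}|\xi_j-\xi_k-n\pi|/(2x_*)$, which is almost surely positive.

(b) The equilibrium $(x_*,g/2)$ has characteristic polynomial $\lambda^2-g\lambda+\Omega$, where $\Omega=2x_*^2+2\eta+g^2/2>g^2/4$. Its eigenvalues are nonreal, with real part $g/2$. In a suitable Euclidean norm, the derivative of $G$ is therefore a rotation multiplied by $\mu=e^{\pi g/(2x_*)}$. The distance $e_n$ from the equilibrium after $n$ periods satisfies
\[
e_0\le C\epsilon_N,\qquad e_{n+1}\le\mu e_n+Ce_n^2+C\epsilon_N .
\]
Divide by $\mu^{n+1}$ and sum. By induction, $e_n\le C'\epsilon_N\mu^n$ as long as $\epsilon_N\mu^n$ is below a small constant. These $n$ periods take a time $n\pi/x_*+O(\epsilon_N\mu^n)$.

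For $n=\lceil x_*(t_N+2)/\pi\rceil$ we have $\mu^n\le Ce^{gt_N/2}=o(\sqrt N)$. Hence $(x,u)\to(x_*,g/2)$ uniformly on $[0,t_N+1]$, in probability. It follows that $y=u+h(\phi)$ tends to $g/2$ in $L^2(t_N,t_N+1)$. The empirical law of the angles $\phi-\xi_j$ tends to the uniform law, uniformly in $\phi$. Since $d$ is bounded and continuous, Eq.~\eqref{WS} gives the claim. \qed

\setcounter{equation}{0}
\renewcommand{\theequation}{D\arabic{equation}}
\section*{Appendix D: Permanent oscillations in heterogeneous networks}

Here $K=I=0$ and $\eta>0$. Let $\mathcal D(B)$ be the integral over the time interval $B$ of $d_{jk}$, averaged over $j$ and $k$. We first show that a small value of $\mathcal D$ produces a volley of nearly simultaneous spikes, and then that each volley produces another.

\begin{lemma}
\label{lem:limit}
Consider a sequence of finite networks with $\av{|\eta_j-\eta|^{1/2}}\to0$. Observe their solutions on intervals of equal length, translated to $B=[0,\ell]$, after shifts \eqref{gauge} that keep $X$ bounded in $L^2(B)$. Along a subsequence, $X$ converges in $L^2(B)$, and the empirical law of the directions of $(q_j,p_j)(0)$ converges weakly on the projective line. The limit is a population with current $\eta$ that obeys Eqs.~\eqref{lin} and $X^\circ=\av{f_j^\circ}$, and $\mathcal D(B)$ converges to its value for the limit.
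\end{lemma}

By Lemma~\ref{lem:bounds}, centering on $B$ always provides such shifts.

\begin{proof}
By Lemma~\ref{lem:one}(i), the neurons with $|\eta_j-\eta|>1$ contribute at most $C\av{|\eta_j-\eta|^{1/2}}\to0$ to $X^\circ=\av{f_j^\circ}$ in norm. By Lemma~\ref{lem:one}(ii), the contribution of the others lies in the closed convex hull of a compact set containing $0$, and this hull is compact. So a subsequence of $X$ converges. The laws of the directions converge along a further subsequence, since the projective line is compact.

For $|\eta_j-\eta|\le1$, the function $f_j^\circ$ is bounded and continuous in $X$, the current, and the direction. We can therefore pass to the limit in $X^\circ=\av{f_j^\circ}$. Convergence of these data also makes the voltages \eqref{volt} converge in measure. So $\int_Bd_{jk}$ is a bounded continuous function of the data, and $\mathcal D(B)$ converges.
\end{proof}

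Suppose that the limiting law is a point mass. Then $X=-g\ln|q|+Jn+\text{const}$ for a single neuron, which obeys $\dot V=V^2+\eta$ between spikes. It therefore fires with period $T_0$. If it fires at time $0$, Eq.~\eqref{volt} gives $q\propto e^{gt/2}\sin(\sqrt\eta\,t)$ on $[0,T_0]$. Since $p=-\dot q-Xq$ and $Xq\to0$ at the zeros of $q$,
\begin{equation}
p(T_0)^2=e^{gT_0}p(0)^2 .
\label{gain}
\end{equation}

\begin{lemma}[First volley]
\label{lem:first}
For every $\epsilon>0$ there is a $\delta_1>0$ with the following property. If $\av{|\eta_j-\eta|^{1/2}}\le\delta_1$ and $\mathcal D(B)\le\delta_1$ on an interval $B$ of length $T_0+2$, then at least $(1-\epsilon)N$ neurons fire within a subinterval of $B$ of length at most $\epsilon$.
\end{lemma}

\begin{proof}
Otherwise, apply Lemma~\ref{lem:limit} to counterexamples with $\delta_1\to0$. The limit has $\mathcal D(B)=0$. Distinct directions give distinct voltages at almost all times, so the limiting law is a point mass. Its function $q$ changes sign at some time in $[1,T_0+1]$. By Lemma~\ref{lem:one}(ii), all neurons whose data are close enough to the limit fire within $\epsilon/2$ of that time. Their fraction tends to one, a contradiction.
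\end{proof}

\begin{lemma}[Next volley]
\label{lem:next}
For every $\epsilon>0$ there is a positive $b<\min\{\epsilon,1\}$ with the following property. Let $\av{|\eta_j-\eta|^{1/2}}\le b$, and let $S$ be a set of at least $(1-b)N$ neurons with $|\eta_j-\eta|\le b^2$. Suppose that each $j\in S$ fires at a time $t_j$, and that these times lie in an interval of length $b$. Then each $j\in S$ fires again. The next spike times $t_j'$ lie in an interval of length $b$, and $|t_j'-t_j-T_0|\le\epsilon$.
\end{lemma}

\begin{proof}
Consider counterexamples with $b\to0$. Translate time so that $\min_St_j=0$, center on $[0,T_0+1]$, and apply Lemma~\ref{lem:limit}. For $j\in S$, rescale so that $(q_j,p_j)(t_j)=(0,-1)$. The fundamental matrices of Eqs.~\eqref{lin} converge uniformly in $t$ and in $j\in S$. Hence so do the $(q_j,p_j)$, and their limit is the solution $(q,p)$ with initial value $(0,-1)$. The limiting law is therefore a point mass. Since Pr\"ufer angles cross multiples of $\pi$ only upwards, the next zeros $t_j'$ exist and tend to $T_0$, uniformly in $j\in S$.

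For $j,k\in S$, the Wronskian $\omega=q_jp_k-q_kp_j$ obeys $\dot\omega=(\eta_k-\eta_j)q_jq_k=O(b^2)$. Furthermore,
\[
q_k(t_j)=-\int_{t_k}^{t_j}\exp\Big(-\int_t^{t_j}X\Big)p_k(t)\,dt=-(t_j-t_k)\big(p(0)+o(1)\big).
\]
Thus $\omega(t_j)=(t_j-t_k)(p(0)^2+o(1))$. In the same way, $\omega(t_j')=(t_j'-t_k')(p(T_0)^2+o(1))$. By Eq.~\eqref{gain},
\[
|t_j'-t_k'|\le\big(e^{-gT_0}+o(1)\big)b+O(b^2),
\]
uniformly in $j,k\in S$. This is eventually less than $b$, a contradiction.
\end{proof}

Lemma~\ref{lem:next} assumes nothing about the voltages of the neurons outside $S$. It can therefore be iterated indefinitely.

\begin{proof}[Proof of Theorem~\ref{thm:het}]
Call the \emph{reference population} the one with common current $\eta$ and initial voltages $y_0+x_0a$, where $a\sim\rho$. It has the form \eqref{WS} with $\phi_0=0$ and $\cot\xi=a$.

\emph{Step 1: The reference population synchronizes.} We claim that, for almost every $(x_0,y_0)$,
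\begin{equation}
\mathcal D([t,t+T_0+2])\to0\qquad(t\to\infty).
\label{refsync}
\end{equation}
Average Lemma~\ref{lem:pair} over $j$ and $k$, and integrate over time. This proves \eqref{refsync} for almost every initial $(x,u,\phi)$. By Fubini's theorem, there is a sequence $\phi_n\downarrow0$ such that it holds for almost every $(x,u)$ on each section $\phi=\phi_n$. The equations are autonomous, so the property \eqref{refsync} is constant along trajectories. Every trajectory from $\phi=0$ reaches one of these sections, and the maps between sections are locally bi-Lipschitz (\textit{Appendix B}). The exceptional set on $\phi=0$ is therefore null.

If $\rho$ is the standard Lorentzian, then $h=0$, and Eqs.~\eqref{fre} give
\[
E=\frac{(y-g/2)^2+x^2+\eta+g^2/4}{x}-\frac J\pi\ln x,\qquad \dot E=\frac{2g(y-g/2)^2}{x}.
\]
The function $E$ has compact sublevel sets in the half-plane, and its unique minimum is at $(x_*,g/2)$. This point is the only complete orbit contained in the line $y=g/2$. If $E$ stayed bounded along another orbit, LaSalle's principle would make that orbit converge to the minimum. This is impossible, as $E$ does not decrease. So $w$ eventually leaves every compact set, and Eq.~\eqref{tail} gives \eqref{refsync}.

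\emph{Step 2: Nearby networks follow it for a finite time.} Fix $T'$. Take any sequence of networks as in the theorem, with $\delta\to0$. The inequality $\ln(1+|a|)\le\ln(1+|a'|)+\ln(1+|a-a'|)$ shows that $\ln(1+|V_j(0)|)$ is uniformly integrable along the sequence. By Lemma~\ref{lem:bounds}, $X$ is bounded in $L^2(0,T')$ without any shift, so Lemma~\ref{lem:limit} applies. By Lemma~\ref{lem:one}, $f_j$ depends continuously on the data, and
\[
\|f_j\|_{[0,T']}\le C\big(1+|\eta_j-\eta|^{1/2}+\ln(1+|V_j(0)|)\big).
\]
The right-hand side is uniformly integrable, so Eq.~\eqref{self} itself passes to the limit. By the uniqueness in Proposition~\ref{prop:fre}, every limit is the reference solution. As in Lemma~\ref{lem:limit}, $\mathcal D(B)$ then converges to its reference value for every interval $B\subset[0,T']$.

\emph{Step 3: The volleys never stop.} Given $\epsilon$, take $b$ from Lemma~\ref{lem:next}. Take $\delta_1$ from Lemma~\ref{lem:first}, applied with $b/2$ in place of $\epsilon$. By Step 1, there is an interval $B=[T'-T_0-2,T']$ on which the reference population has $\mathcal D(B)<\delta_1$. By Step 2, there is a positive $\delta\le\min\{\delta_1,b^2/2\}$ such that all solutions of all admissible networks have $\mathcal D(B)\le\delta_1$.

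At least $(1-b/2)N$ neurons then fire within a subinterval of $B$ of length at most $b$. By Markov's inequality, at most $\delta N/b\le bN/2$ neurons have $|\eta_j-\eta|>b^2$. Remove these from the volley, and call the remaining set $S$. Lemma~\ref{lem:next} applies to $S$ and, by induction, to each of its later volleys. Let $t_n$ be the earliest spike of the $n$th later volley. Then $t_1\le T:=T'+2T_0$ and $|t_{n+1}-t_n-T_0|\le\epsilon$. The volleys consist of consecutive spikes of each neuron of $S$, and they have width at most $b<\epsilon<T_0/3$. This proves the theorem.
\end{proof}

\end{document}
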